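# A Sharp Threshold for Local Identification of the Volume Under the ROC Surface When the Verification Link Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based corrections of the volume under the ROC surface (VUS) for nonignorable verification assume a logistic verification model with a linear predictor. We determine how far this assumption can be removed. The test $T$ is continuous on a compact interval, there are no covariates, and the disease model is multinomial logistic. A subject in class $k$ is verified with probability $G\{h(T)+\lambda_k\}$, where $G$ and $h$ are unknown smooth increasing functions and the $\lambda_k$ are unknown and distinct. With two classes, the area under the ROC curve is never identified. With three classes, the answer depends on the range $L$ of $h$ and the range $R$ of the $\lambda_k$. If $L<R$ and the two gaps between the $\lambda_k$ have irrational ratio, the VUS is not identified. If $L>R$ and the disease slopes are distinct, it is locally identified whenever the truth is logistic and linear. For generic $(G,h)$ it is then also globally identified among models with $L>R$. In these two cases we construct a root-$n$ asymptotically normal estimator. For irrational gap ratio, we show that the efficient information is $O(L-R)$ at the threshold. For more classes, a subtractive Euclidean algorithm gives a threshold that is sharp at almost every logistic-linear model.

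## 1 Introduction

The accuracy of a diagnostic test for three ordered disease classes is commonly summarized by the volume under its receiver operating characteristic (ROC) surface. This index, the VUS, is the probability that the test ranks correctly three subjects, one from each class. Often only some subjects receive the gold standard, and their selection depends on the disease status itself. Verification is then nonignorable (NI), and the VUS cannot be recovered without a model.

Liu and Zhou (2010) treated the two-class problem by combining logistic regressions for disease and verification. To Duc, Chiogna and Adimari (2019) extended that model to three classes and obtained four asymptotically normal VUS estimators. They write the verification model with an arbitrary working function of the test result. Their identifiability argument, however, takes that function to be linear and the link to be logistic. Their data analysis raises the question of how much the conclusions depend on these choices.

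Related work keeps a known link or adds an exclusion restriction. To, Adimari and Chiogna (2019) allow other specified links by using an instrument. Hu, Yu and Li (2024) need no instrument, but retain logistic-linear verification. In the wider missing data literature, Miao, Ding and Geng (2016) study known links for normal outcomes, and Shao and Wang (2016) leave the working function unspecified under a logistic link with an instrument. Tang, Little and Raghunathan (2003), Zhao and Shao (2015) and Tian, Zeng and Zhao (in press) leave the mechanism unspecified, but exclude a covariate from it.

In this paper both the link and the working function are unknown, and no instrument is available. The step from two classes to three then changes the problem. Two classes never suffice. Three classes typically do, provided that some verification probability is attained in all of them, and a lower bound shows that this overlap requirement is sharp.

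Two classical ideas underlie the results. The restriction supplied by the third class is the Thomsen, or double cancellation, condition of additive conjoint measurement (Debreu 1960; Luce and Tukey 1964). The lower bound is a nonlinear version of the Euclidean reduction behind the periodicity theorem of Fine and Wilf (1965) and its extensions to several periods (Castelli, Mignosi and Restivo 1999; Tijdeman and Zamboni 2003). Compositions of monotone matching maps were also used for identification by D'Haultfœuille and Février (2015), in triangular models with a discrete instrument.

Section 2 sets out the model and the identification results. Section 3 gives the estimator and the information bound. An illustration is in Section 4, and Section 5 concludes. Proofs are in the appendices.

## 2 Model for NI verification with an unknown link

### 2.1 Background

There are $K\ge2$ classes, the main case being $K=3$. Let $D_k$ indicate class $k$ and let $V$ indicate verification. We observe $n$ independent copies of $(T,V,VD_1,\dots,VD_K)$. The test result $T$ has an unknown density $f$ on a compact interval, taken to be $[0,1]$. As in the identifiability analysis of To Duc et al. (2019), covariates are omitted.

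Write $\rho_k(t)=\Pr(D_k=1\mid T=t)$. The parameter of interest is

$$
\mu=\frac{\mathbb E\{\rho_1(T_1)\cdots\rho_K(T_K)\,\mathrm I(T_1<\dots<T_K)\}}{\mathbb E\{\rho_1(T_1)\cdots\rho_K(T_K)\}},
\tag{1}
$$

where the $T_j$ are independent with density $f$. This is the area under the ROC curve when $K=2$ and the VUS when $K=3$.

### 2.2 Model settings

The disease model is

$$
\rho_k(t;\tau)=\frac{\exp(\alpha_k+\beta_kt)}{\sum_j\exp(\alpha_j+\beta_jt)},
\tag{2}
$$

with the coefficients of one reference class set to zero and the others collected in $\tau\in\mathbb R^{2K-2}$. The verification model is

$$
\pi_k(t)=\Pr(V=1\mid D_k=1,T=t)=G\{h(t)+\lambda_k\}.
\tag{3}
$$

Here $G$ is a distribution function, $h(0)=0$, and both functions have continuous positive derivatives. Thus (3) says that the test and the disease act additively on verification on some unknown scale.

Let $\mathcal M$ denote the model (2)–(3), with $\tau,G,h,\lambda$ all unknown. Put

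$$
L=h(1),\qquad R=\max_k\lambda_k-\min_k\lambda_k,
$$

and let $\mathcal M^+$ be the part of $\mathcal M$ where $L>R$. This inequality holds exactly when the ranges of all the $\pi_k$ have a common interior point. We call a member of $\mathcal M$ *logistic-linear* if $G(x)=e^x/(1+e^x)$ and $h(t)=Lt$. These are the models of Liu and Zhou (2010) and To Duc et al. (2019) with positive verification slope, the intercept being absorbed in $\lambda$.

We use the following conditions on the true model.

- **(C1)** The density $f$ is positive, and $f$, $G$ and $h$ are three times continuously differentiable.
- **(C2)** The $\lambda_k$ are distinct.
- **(C3)** The slopes $\beta_k$ are distinct.

The clinical order of the classes enters only through $\mu$ and its estimator. Elsewhere we number the classes so that $\lambda_1<\dots<\lambda_K$, and we call $a_k=\lambda_{k+1}-\lambda_k$ the *gaps*. For $K=3$ we write $a=a_1$ and $b=a_2$.

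The observed law is determined by $f$ and the functions $p_k=\rho_k\pi_k$. We set $p_0=1-\sum_{k\ge1}p_k$. A value $\tau^*$ is *compatible* if some member of $\mathcal M$ with that disease parameter has the same $p_k$. We say that $\tau$, and with it $\mu$, is *locally identified* if $\tau$ is isolated among the compatible values. It is *identified in $\mathcal M^+$* if no other value is compatible through a member of $\mathcal M^+$.

### 2.3 A lower bound

Start with the vector of gaps. At each step, select a smallest entry and subtract it from all the other entries. Let $b_0,b_1,\dots$ be the successive selected values, and define

$$
\ell(\lambda)=\sum_{r\ge0}b_r .
\tag{4}
$$

For $K=2$ the vector never changes, so $\ell(\lambda)=\infty$. For $K=3$ the procedure is Euclid's algorithm, and

$$
\ell(\lambda)=R-\gcd(a,b).
$$

Here $\gcd(a,b)$ is the largest real number of which $a$ and $b$ are both integer multiples, and is zero if $a/b$ is irrational. For $K\ge3$, step $r$ lowers the sum of the entries by $(K-2)b_r$, so $\ell(\lambda)\le R/(K-2)$.

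**Theorem 1 (Nonidentifiability).** *Let $K\ge2$, assume (C1) and (C2), and let $L<\ell(\lambda)$. Then every $\tau^*$ in a neighborhood of $\tau$ is compatible. The corresponding $(G^*,h^*,\lambda^*)$ can be chosen to converge to $(G,h,\lambda)$ as $\tau^*\to\tau$, the functions converging in $C^3$. The compatible values of $\mu$ contain an interval of positive length.*

Consequently, there are two models with the same observed law and $\mu\ne\mu^*$. At every sample size, any estimator has mean absolute error at least $|\mu-\mu^*|/2$ under one of them. This applies to all $L$ when $K=2$, and to all $L<R$ when $K=3$ and $a/b$ is irrational.

### 2.4 Identifiability

Let $K=3$. Consider any triple $\eta=(\eta_1,\eta_2,\eta_3)$ of $C^1$ functions on $[0,1]$ with positive derivatives and $\eta_1<\eta_2<\eta_3$. On the interval

$$
I(\eta)=\{t:\eta_1(t)>\eta_2(0),\ \eta_3(t)<\eta_2(1)\}
$$

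define

$$
t_1=\eta_2^{-1}\{\eta_1(t)\},\quad t_2=t,\quad t_3=\eta_2^{-1}\{\eta_3(t)\},\qquad
\Delta(t;\eta)=\eta_3(t_1)-\eta_1(t_3).
\tag{5}
$$

Suppose that $\eta_k=\log\pi_k$ for a member of $\mathcal M$. Then $h(t_1)=h(t)-a$ and $h(t_3)=h(t)+b$, so

$$
\Delta(t;\eta)=0\qquad\text{on }I(\eta)=\{t:a<h(t)<L-b\}.
\tag{6}
$$

This is the Thomsen condition, and the interval is nonempty exactly when $L>R$. Since $\eta_k=\log\{p_k/\rho_k(\cdot\,;\tau)\}$, equation (6) is an equation for $\tau$ from which $G$, $h$ and $\lambda$ have disappeared.

The derivative of $\Delta$ in the direction $d=(d_1,d_2,d_3)$ is

$$
\dot\Delta(t;\eta)[d]=d_3(t_1)-d_1(t_3)
+\frac{\eta_3'(t_1)}{\eta_2'(t_1)}\{d_1(t_2)-d_2(t_1)\}
+\frac{\eta_1'(t_3)}{\eta_2'(t_3)}\{d_2(t_3)-d_3(t_2)\}.
\tag{7}
$$

From now on $\eta$ is the true triple and $I=I(\eta)$. Put $s_k=\partial\log\rho_k/\partial\tau$ and

$$
J(t)=\dot\Delta(t;\eta)[s]\in\mathbb R^4,\qquad \Gamma=\int_IJJ^\top dt .
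$$

We call the true model *nondegenerate* if $\Gamma$ is nonsingular.

**Theorem 2 (Three classes).** *Let $K=3$, assume (C1)–(C3), and let $L>R$.*

*(a) At a nondegenerate model, $\tau$ is locally identified.*

*(b) Every logistic-linear model satisfying these conditions is nondegenerate.*

*(c) Fix $\tau$, $\lambda$ and $L$. Give the pairs $(G,h)$ the $C^3$ topology, with $G$ restricted to $[\lambda_1,L+\lambda_3]$. For all pairs in a dense $G_\delta$ set, the model is nondegenerate and $\tau$ is identified in $\mathcal M^+$.*

Some exceptional set is unavoidable in (c). Suppose that $G(x)=e^x$ on the relevant range. A small change in the intercepts $\alpha_k$ multiplies each $p_k/\rho_k$ by a class constant and by a common function of $t$. These factors are absorbed by $\lambda$ and $h$.

The threshold of Theorem 1 is also sharp for more than three classes.

**Theorem 3 (More classes).** *Let $K\ge3$ and let the true model be logistic-linear. Suppose that the gaps are linearly independent over $\mathbb Q$, and that so are $e^{\lambda_1},\dots,e^{\lambda_K}$. If $L>\ell(\lambda)$, then $\tau$ is locally identified unless its slope vector lies in a finite union of hyperplanes, which depends on $\lambda$ and $L$.*

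Hence, for every $K\ge2$ and Lebesgue-almost every logistic-linear model satisfying (C1), local identification in $\mathcal M$ holds if and only if $L>\ell(\lambda)$.

## 3 The proposal

In this section $K=3$. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the $C^0$ and $C^1$ norms on $[0,1]$.

### 3.1 VUS estimator

*Smoothing.* Let $Y_i$ be the class of subject $i$ if $V_i=1$, and let $Y_i=0$ otherwise. Take a smooth density $\varphi$ on $\mathbb R$ supported in $[0,1]$, with orthonormal polynomials $P_0,P_1,P_2$. Set $\mathcal K(t,v)=\varphi(v)\sum_{j=0}^2P_j(t)P_j(v)$. With $\delta=n^{-1/5}$, estimate $q_k=fp_k$ and $p_k$ by

$$
\hat q_k(t)=\frac1{n\delta}\sum_{i=1}^n\mathrm I(Y_i=k)\,\mathcal K\Big(t,\,t+\frac{T_i-t}{\delta}\Big),
\qquad \hat p_k=\frac{\hat q_k}{\sum_{j=0}^3\hat q_j}.
$$

*A pilot estimate.* Let $\mathcal M_0\subset\mathcal M^+$ be any compact set of logistic-linear models, possibly empty. For $j\ge1$, let $\mathcal M_j$ consist of the members of $\mathcal M$ such that:

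- $|\tau|\le j$, $|\lambda|\le j$ and $L\ge R+1/j$;
- $h'$ and $G'$ take values in $[1/j,j]$ and are $j$-Lipschitz;
- $1/j\le G\le1-1/j$.

The conditions on $G$ are imposed on $[\min_k\lambda_k,\,L+\max_k\lambda_k]$. Find the least $j\ge0$ for which some member of $\mathcal M_j$ has probabilities $\tilde p$ with $\|\tilde p-\hat p\|_0<n^{-1/3}$. Take the first such member in a fixed countable dense list, and call its disease parameter $\tilde\tau$.

*One correction step.* Put $\hat\eta_k=\log\{\hat p_k/\rho_k(\cdot\,;\tilde\tau)\}$, numbered in increasing order. Let $\hat I$ be $I(\hat\eta)$ shortened by $n^{-1/4}$ at each end, and let $\hat J(t)=\dot\Delta(t;\hat\eta)[s(\cdot\,;\tilde\tau)]$. Define

$$
\hat\tau=\tilde\tau+\Big(\int_{\hat I}\hat J\hat J^\top dt\Big)^{-1}\int_{\hat I}\hat J(t)\,\Delta(t;\hat\eta)\,dt .
\tag{8}
$$

If any step is undefined, set $\hat\tau=0$. Finally, use the full imputation formula of To Duc et al. (2019), with $\hat\rho_{ki}=\rho_k(T_i;\hat\tau)$ and sums over distinct indices:

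$$
\hat\mu=\frac{\sum_{i,j,r}\mathrm I(T_i<T_j<T_r)\,\hat\rho_{1i}\hat\rho_{2j}\hat\rho_{3r}}{\sum_{i,j,r}\hat\rho_{1i}\hat\rho_{2j}\hat\rho_{3r}} .
\tag{9}
$$

### 3.2 Asymptotic behavior

For $w\in L^2(I)$, changes of variable in (7) give functions $\omega_k\in L^2[0,1]$ such that

$$
\int_Iw(t)\,\dot\Delta(t;\eta)[d]\,dt=\sum_{k=1}^3\int_0^1\omega_kd_k\,dt\qquad\text{for all }d.
$$

Define

$$
\phi_w=\sum_{k=1}^3\frac{\omega_k(T)}{q_k(T)}\{VD_k-p_k(T)\}.
\tag{10}
$$

Let $\dot\mu=\partial\mu/\partial\tau$, let $\theta_k=\mathbb E\rho_k(T)$, and put

$$
\zeta(t)=\frac1{\theta_1\theta_2\theta_3}\sum_{j=1}^3\mathbb E\big[\rho_1(T_1)\rho_2(T_2)\rho_3(T_3)\{\mathrm I(T_1<T_2<T_3)-\mu\}\,\big|\,T_j=t\big].
$$

**Theorem 4 (Asymptotic normality).** *Assume (C1)–(C3) and $L>R$. Suppose either that the true model belongs to $\mathcal M_0$, or that it is nondegenerate and $\tau$ is identified in $\mathcal M^+$. Then*

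$$
\sqrt n(\hat\mu-\mu)\xrightarrow{d}\mathcal N(0,\Lambda),\qquad
\Lambda=\mathbb E\zeta(T)^2+\mathbb E\phi_w^2,\quad w=\dot\mu^\top\Gamma^{-1}J .
$$

When $a/b$ is irrational, equation (6) is the only source of first-order information about $\tau$. Let $\mathcal I$ be the efficient information for $\tau$ in $\mathcal M$.

**Theorem 5 (Information bound).** *Assume (C1) and (C2), and let $a/b$ be irrational. The orthogonal complement of the nuisance tangent space for $(f,G,h,\lambda)$ is $\{\phi_w:w\in L^2(I)\}$, and*

$$
c\,\Gamma\preceq\mathcal I\preceq C\,\Gamma .
$$

*In particular, $\mathcal I=0$ if $L\le R$. At a nondegenerate model, every regular estimator of $\mu$ has asymptotic variance at least*

$$
\Lambda_0=\mathbb E\zeta(T)^2+\dot\mu^\top\mathcal I^{-1}\dot\mu\ \ge\ \frac{c\,|\dot\mu|^2}{L-R},
$$

*and $\Lambda\le C\Lambda_0$. The positive constants $c,C$ depend only on an upper bound for $L/b$ and on positive upper and lower bounds for $f$, $h'$, $G/G'$ and $p_0,\dots,p_3$ on the relevant intervals.*

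## 4 An illustration

In the second simulation scenario of To Duc et al. (2019), the verification slope in $T$ is $1.2$ and the class effects are $(-2.5,-1,0)$. The disease slopes are $(-3.3,-1.7,0)$. Hold their covariate fixed and restrict the population to an interval of test values of width $W$, so that $L=1.2W$.

The gaps are $1.5$ and $1$, which give $R=2.5$ and $\ell(\lambda)=2$. If $W<5/3$, the VUS is not identified once the link and the working function are unspecified. If $W>25/12$, it remains locally identified, and Theorem 4 applies with any $\mathcal M_0$ containing the truth. If the intermediate class is removed from the population, no finite width suffices.

With four classes, it is no longer necessary that three verification ranges overlap. Suppose that $a_1/a_3$ is irrational and $a_2>a_1+a_3$. The algorithm never selects the middle entry, so $\ell(\lambda)=a_1+a_3$, however large $a_2$ is.

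## 5 Conclusion

Within the additive model (3), a two-class correction for NI verification needs a further assumption on the link or the working function. A three-class correction typically does not, provided that the test result moves the verification decision more than the disease status does. For almost every $\lambda$, this requirement cannot be weakened.

The results have limits. They do not settle identification for rational gap ratios with $R-\gcd(a,b)\le L\le R$. At logistic-linear models we prove local identification in $\mathcal M$, while global identification is proved only generically and within $\mathcal M^+$. Theorem 4 is pointwise, and its pilot estimate is a theoretical device whose finite-sample behavior we have not studied.

Finally, the lower bound concerns a bounded test without covariates. Covariates can supply further restrictions, and an unbounded working function permits identification at infinity (cf. Chamberlain 1986).

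## Appendix 1: Proofs of the identification results

We often use $z=h(t)\in[0,L]$ as the variable, and we write $\psi=G/G'$.

### Proof of Theorem 1

In this proof, convergence of maps on $\mathbb R$ means uniform convergence of their differences, together with three derivatives. Maps converging to translations are eventually increasing diffeomorphisms. Their compositions and inverses converge to the corresponding translations.

**Lemma 1.** *Let $a_1,\dots,a_m>0$, and let $[p,q]$ be shorter than the sum (4) computed from this vector. Suppose that each of the maps $A_1,\dots,A_m$ converges to translation by the corresponding $a_i$. Then there are maps $H$ converging to the identity such that, eventually,*

$$
H\circ A_i=H+a_i\quad\text{on }[p,q-a_i],\qquad i=1,\dots,m.
$$

*Proof.* Take $[p,q]=[0,L]$, and induct on an integer $r$ for which $L<b_0+\dots+b_{r-1}$. Number the entries so that $b=a_m$ is smallest, and put $B=A_m$. If $L<b$, all the intervals are empty and we take the identity. This covers $r=1$.

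Otherwise $a_i>b$ for all $i<m$, since a tie would make the sum (4) equal to $b$. For small $\varepsilon>0$, apply the induction hypothesis to

$$
B^{-1}A_1,\ \dots,\ B^{-1}A_{m-1},\ B
$$

on $[-3\varepsilon,L-b+3\varepsilon]$, and call the result $H_0$. The function

$$
E(y)=H_0(B^{-1}y)+b-H_0(y)
$$

converges to zero. It eventually vanishes on $[b-2\varepsilon,L-b+2\varepsilon]$, an interval which may be empty.

Choose a fixed smooth $\chi$ that equals $0$ on $(-\infty,b-2\varepsilon]$ and $1$ on $[b-\varepsilon,\infty)$. Set $H=H_0+\chi E$. Then $H$ converges to the identity, and $H=H_0$ on $(-\infty,L-b+2\varepsilon]$. For $z\in[0,L-b+2\varepsilon]$,

$$
H(Bz)=H_0(z)+b=H(z)+b .
$$

For $i<m$ and $z\in[0,L-a_i]$, the point $z'=B^{-1}A_iz$ eventually lies in $[0,L-b+\varepsilon]$. Hence

$$
H(A_iz)=H(Bz')=H_0(z')+b=H_0(z)+a_i=H(z)+a_i .\qquad\square
$$

Now let $\tau^*\to\tau$, and define

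$$
x_k(z)=G^{-1}\{p_k(t)/\rho_k(t;\tau^*)\},\qquad t=h^{-1}(z).
\tag{11}
$$

These functions converge to $z+\lambda_k$ in $C^3[0,L]$. Extend them to $\mathbb R$ with the same convergence. Then $A_k=x_k^{-1}\circ x_{k+1}$ converges to translation by $a_k$. Choose $\varepsilon>0$ with $L+4\varepsilon<\ell(\lambda)$, and apply Lemma 1 on $[-2\varepsilon,L+2\varepsilon]$.

Put $\Phi_k=H\circ x_k^{-1}+\lambda_k$ and $U_k=(\lambda_k-\varepsilon,\lambda_k+L+\varepsilon)$. If $y=x_{k+1}(z)\in U_k\cap U_{k+1}$, then eventually

$$
\Phi_k(y)=H(A_kz)+\lambda_k=H(z)+\lambda_{k+1}=\Phi_{k+1}(y).
$$

Also $U_j\cap U_k\subset U_i$ for $j<i<k$. The $\Phi_k$ therefore define a single map on $\bigcup_kU_k$, which converges to the identity.

Multiply its difference from the identity by a fixed smooth cutoff, supported in $\bigcup_kU_k$ and equal to one near each $[\lambda_k,\lambda_k+L]$. This gives a diffeomorphism $\Phi$ of $\mathbb R$, converging to the identity, with $\Phi\circ x_k=H+\lambda_k$ on $[0,L]$. Set

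$$
G^*=G\circ\Phi^{-1},\qquad h^*=H\circ h-H(0),\qquad \lambda_k^*=\lambda_k+H(0).
$$

Then $G^*(h^*+\lambda_k^*)=p_k/\rho_k(\cdot\,;\tau^*)$, so $\tau^*$ is compatible.

Finally, $\mu$ is a positive real-analytic function of $\tau$. Adding $M(t-1/2)$ to the predictor of the clinically lowest class sends $\mu$ to zero as $M\to\infty$. Thus $\mu$ is nonconstant on every ball. $\square$

### Proof of Theorem 2

*Part (a).* Let $d$ be small in $C^1$. Replacing $\eta$ by $\eta+d$ moves $t_1$ by

$$
\{d_1(t_2)-d_2(t_1)\}/\eta_2'(t_1)+O(\|d\|_0\|d\|_1),
$$

and similarly for $t_3$. Hence, uniformly on $I\cap I(\eta+d)$,

$$
\Delta(t;\eta+d)=\dot\Delta(t;\eta)[d]+O(\|d\|_0\|d\|_1).
\tag{12}
$$

The endpoints of $I$ move by $O(\|d\|_0)$. Choose a compact interval $I'\subset I$ on which the components of $J$ are linearly independent. If $\tau^*$ is compatible and near $\tau$, then (6) and (12) give

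$$
J(t)^\top(\tau^*-\tau)=O(|\tau^*-\tau|^2)\qquad\text{on }I'.
$$

For $\tau^*$ close enough to $\tau$, this forces $\tau^*=\tau$.

*Part (b).* Write $h(t_j)=z+\lambda_j$ and $\psi_{jk}=\psi(z+\lambda_j+\lambda_k)$. Since $\eta_k'(t_j)=h'(t_j)/\psi_{jk}$, formula (7) becomes

$$
\psi_{13}\,\dot\Delta(t;\eta)[d]=\sum_{(j,k)}\psi_{jk}\{d_j(t_k)-d_k(t_j)\},
\tag{13}
$$

where the sum runs over $(1,2),(2,3),(3,1)$. Let $S^x$ denote the shift $S^xu(z)=u(z+x)$.

**Lemma 2.** *Consider a logistic-linear model with $K$ classes satisfying (C3). Let $M_k=\sum_xM_{kx}S^x$ be finite combinations of shifts with $\sum_kM_k=0$. Suppose that*

$$
Q(\kappa)=\sum_{k,x}M_{kx}\,e^{\lambda_k+(1+\kappa)x}
$$

*is nonzero at every $\kappa=|\beta_j-\beta_k|/L$ with $j\ne k$. Put $e_k(z)=(1+e^{z+\lambda_k})\,v^\top s_k(z/L)$. If $\sum_kM_ke_k$ vanishes on an open interval, then $v=0$.*

*Proof.* By analyticity, the sum vanishes on $\mathbb R$. We have $v^\top s_k=u_k-\bar u$, where the $u_k$ are affine and $\bar u=\sum_j\rho_ju_j$. Subtracting a common affine function, we may assume that $u_k=0$ for the class with the smallest slope.

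If $v\ne0$, some $u_j$ is nonzero. Take the one whose class has the smallest slope. Then, as $z\to-\infty$,

$$
\bar u(z)\sim c\,z^{\nu}e^{\kappa z},\qquad c\ne0,\quad \nu\in\{0,1\},\quad \kappa=(\beta_j-\min_k\beta_k)/L>0 .
$$

Since $\sum_kM_k\bar u=0$, the assumed identity has the form

$$
g_0(z)+e^zg_1(z)=e^z\sum_{k,x}M_{kx}e^{\lambda_k+x}\,\bar u(z+x),
$$

with $g_0$ and $g_1$ affine. Letting $z\to-\infty$ shows first that $g_0=0$ and then that $g_1=0$. Dividing by $e^z\bar u(z)$ and taking the same limit gives $Q(\kappa)=0$, a contradiction. $\square$

For the logistic link, $\psi(x)=1+e^x$. By (13), $\psi_{13}J^\top v$ has the form in Lemma 2, with

$$
Q(\kappa)=\sum_{(j,k)}e^{\lambda_j+\lambda_k}\big(e^{\kappa\lambda_k}-e^{\kappa\lambda_j}\big).
$$

This is a combination of three distinct exponentials with nonzero coefficients, so it has at most two real zeros. Direct substitution shows that they are $0$ and $-1$. Thus $Q(\kappa)\ne0$ for $\kappa>0$, and $\Gamma$ is nonsingular.

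*Part (c): nondegeneracy.* In the coordinates $(\log G,h)$, the admissible pairs form an open subset of an affine Banach space. Nondegeneracy is an open condition.

To prove density, interpolate linearly between $(\psi,h^{-1})$ and $(1+e^x,z/L)$. Consider the Gram determinant, in the variable $z$, of the right side of (13) with $d=s$. It is real-analytic in the interpolation parameter, and it is nonzero at the logistic-linear end by (b). It is therefore nonzero arbitrarily near the other end. Solving $(\log G)'=1/\psi$ with the original initial value gives nondegenerate pairs converging to $(G,h)$.

*Part (c): global identification.* For $\tau^*\ne\tau$, put

$$
r_k=\log\{\rho_k(\cdot\,;\tau)/\rho_k(\cdot\,;\tau^*)\},\qquad \eta_k^*=\log G(h+\lambda_k)+r_k .
$$

If $\tau^*$ is compatible through $\mathcal M^+$, then one of the following holds.

1. Two of the functions $\eta_k^*$ coincide.
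2. The $\eta_k^*$ have positive derivatives and are strictly ordered in some order, and their $\Delta$ vanishes on an interval of positive length.

Let $\mathcal B$ be the set of pairs $(G,h)$ for which some $\tau^*\ne\tau$ satisfies 1 or 2. It is a countable union of closed sets. Indeed, we obtain a closed set by requiring $1/N\le|\tau^*-\tau|\le N$ and, in case 2, bounding the derivatives, the separations and the interval length below by $1/N$. By Baire's theorem, it suffices to show that $\mathcal B$ has empty interior.

We use random finite-dimensional perturbations, in the manner of Hunt, Sauer and Yorke (1992). For each rational interval $U$ whose closure is interior to the domain of $\log G$ or of $h$, choose five smooth bumps with disjoint supports in $U$ and peaks $y_1,\dots,y_5$. Add all these bumps to the corresponding functions with independent uniform coefficients. Take the ranges of the coefficients so small that the resulting pair stays in a prescribed $C^3$ neighborhood.

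Condition on all coefficients except the five belonging to a given $U$. The function concerned is then fixed outside $U$, the other function is fixed, and the five values at $y_1,\dots,y_5$ have a joint density. We show that membership in $\mathcal B$ forces these five values, for some $U$, into a null set determined by the conditioning. Since there are countably many choices of $U$ and of class indices, $\mathcal B$ will have probability zero.

In case 1, for some $j\ne k$ and all $y$ in a short interval $U$,

$$
\log G(y)=\log G(y+\lambda_j-\lambda_k)+(r_j-r_k)\{h^{-1}(y-\lambda_k)\},
$$

with $y+\lambda_j-\lambda_k\notin\bar U$. The five values thus lie in a $C^1$ image of the four-dimensional space of $\tau^*$. This image is null in $\mathbb R^5$.

In case 2 there is a curve of triples of distinct points $t_1,t_2,t_3$, each strictly increasing along the curve, on which

$$
\eta_k^*(t_j)=\eta_j^*(t_k)\qquad(j\ne k).
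\tag{14}
$$

These equations evaluate $G$ at the six arguments $x_{jk}=h(t_j)+\lambda_k$. We claim that either $x_{jk}=x_{kj}$ for all three pairs, or some argument differs from the other five.

The groups $\{x_{12},x_{23},x_{31}\}$ and $\{x_{21},x_{32},x_{13}\}$ have equal sums, so two of the equalities $x_{jk}=x_{kj}$ imply the third. An entry can equal an entry of the other group only if that entry is its transpose. Suppose that every entry equals another one.

- If no transposed pair is equal, each group is constant. The equal sums then make all six entries equal, a contradiction.
- If only $x_{12}=x_{21}$ holds, then $x_{23}=x_{31}$ and $x_{32}=x_{13}$. The equal sums give $x_{23}=x_{32}$, again a contradiction. The other pairs are symmetric.

This proves the claim.

Suppose first that some $x_{jk}$ differs from the other five at an interior point of the curve. Choose $U$ so short that $x_{jk}$ traverses $U$ while the other arguments stay outside $\bar U$. Let $l$ be the third index. The condition $x_{jk}=y_i$ fixes $t_j$. The equations

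$$
\eta_j^*(t_l)=\eta_l^*(t_j),\qquad \eta_l^*(t_k)=\eta_k^*(t_l)
$$

involve $G$ only outside $\bar U$, and their Jacobian in $(t_l,t_k)$ is triangular and nonsingular. The remaining equation reads $\log G(y_i)=\eta_j^*(t_k)-r_k(t_j)$.

Taking $i=1,\dots,5$ gives ten equations in $\tau^*$ and ten further unknowns. Their solutions with nonsingular Jacobian and with the other arguments outside $\bar U$ form a four-dimensional $C^1$ manifold. This manifold is determined by the conditioning. The five values $\log G(y_i)$ lie in a $C^1$ image of it, which is null.

Otherwise $x_{jk}=x_{kj}$ for all pairs along the whole curve, and (14) reduces to $r_k(t_j)=r_j(t_k)$. If all the $r_k$ were constant, they would be equal, and hence zero because both sets of disease probabilities sum to one. This would give $\tau^*=\tau$.

So some analytic $r_k$ is nonconstant. Take $j\ne k$ and a part of the curve where $r_k'(t_j)\ne0$. For $t_k=y$ in a short interval $U$, with $t_j\notin\bar U$, we have

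$$
r_k(t_j)=r_j(y),\qquad h(y)=h(t_j)+\lambda_k-\lambda_j .
$$

The same dimension count places $h(y_1),\dots,h(y_5)$ in a null set. Hence $\mathcal B$ has empty interior. $\square$

### Proof of Theorem 3

For $\tau^*$ near $\tau$, let $A_i=x_i^{-1}\circ x_{i+1}$, with $x_i$ as in (11) and without extension beyond $[0,L]$. Run the subtractive algorithm on these maps. If $B$ is the map whose limiting translation is smallest, replace every other map $W$ by $B^{-1}W$. Put $L_r=L-b_0-\dots-b_{r-1}$.

Consider a map $W$ at stage $r$, with limiting translation $a'$. When $\tau^*=\tau$, evaluating $W$ at any $z\in(0,L_r-a')$ as a composition of the $A_i^{\pm1}$ visits only points of $(0,L)$. This follows by induction: for $W\ne B$ we have $Wz\in(b_r,L_r)$, and there $B^{-1}$ retraces an admissible evaluation of $B$.

By rational independence, the entries remain positive and distinct. Since $\sum_rb_r<\infty$, the selected index changes infinitely often. At each change there are two entries no larger than the preceding $b_r$, and $b_r\to0$. On the other hand, $L_r\ge L-\ell(\lambda)>0$. Thus at some stage there are two maps $W,W'$ with translations $a',b'$ such that $a'+b'<L_r$.

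On a compact subinterval of $(0,L_r-a'-b')$, the function

$$
F(z;\tau^*)=WW'(z)-W'W(z)
$$

is defined and smooth for $\tau^*$ near $\tau$. If $\tau^*$ is compatible, then $h^*\circ h^{-1}$ conjugates every $A_i$ to a translation. Translations commute, so $F=0$.

Differentiate at $\tau$ in a direction $v$, and denote derivatives by dots. With $e_k$ as in Lemma 2,

$$
\dot A_i=S^{a_i}e_i-e_{i+1},\qquad \dot F=(S^{b'}-1)\dot W-(S^{a'}-1)\dot W'.
$$

Each step of the algorithm subtracts a shift of $\dot B$ from each of the other derivatives. This operation is invertible over the ring of integer combinations of shifts. Hence $\dot F=\sum_iN_i\dot A_i$, with the $N_i$ in that ring and not all zero.

It follows that $\dot F=\sum_kM_ke_k$, where $M_k=N_kS^{a_k}-N_{k-1}$ and terms involving $N_0$ or $N_K$ are omitted. The first nonzero $N_k$ gives a nonzero $M_k$. Also $\sum_kM_k=0$, because $\dot F$ telescopes to zero when all the $e_k$ are replaced by the same arbitrary function.

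The coefficients $M_{kx}$ are integers and the $e^{\lambda_k}$ are rationally independent. So $Q$ in Lemma 2 is a nonzero real exponential sum, and it has finitely many real zeros. Outside finitely many hyperplanes of slopes, (C3) holds and Lemma 2 shows that $v\mapsto\dot F$ is injective. Local identification follows as in Theorem 2(a). $\square$

## Appendix 2: Proofs of the asymptotic results

### Proof of Theorem 4

*Smoothing.* We have $\mathbb E\hat q_k(t)=\int_0^1\mathcal K(t,v)\,q_k\{t+\delta(v-t)\}\,dv$, and the argument of $q_k$ always lies in $[0,1]$. For every quadratic $P$,

$$
\int\mathcal K(t,v)P(v)\,dv=P(t),\qquad \int\partial_t\mathcal K(t,v)P(v)\,dv=P'(t).
$$

By Taylor's formula, the bias is uniformly $O(\delta^3)$ and its derivative is $O(\delta^2)$. The variances of $\hat q_k$ and $\hat q_k'$ are $O\{(n\delta)^{-1}\}$ and $O\{(n\delta^3)^{-1}\}$. Bernstein's inequality on a polynomially fine grid gives

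$$
\|\hat q-q\|_0=O_p\big(n^{-2/5}\sqrt{\log n}\big),\qquad
\|\hat q-q\|_1=O_p\big(n^{-1/5}\sqrt{\log n}\big).
\tag{15}
$$

The same bounds hold for $\hat p-p$.

Let $g$ be bounded and piecewise continuous. Then $\int g\hat q_k=n^{-1}\sum_i\mathrm I(Y_i=k)g_n(T_i)$, where

$$
g_n(u)=\delta^{-1}\int_0^1g(t)\,\mathcal K\{t,t+(u-t)/\delta\}\,dt .
$$

The $g_n$ are uniformly bounded and converge to $g$ almost everywhere. The bias is $O(\delta^3)=o(n^{-1/2})$, so Chebyshev's inequality gives

$$
\int g\hat q_k\,dt=\frac1n\sum_i\mathrm I(Y_i=k)\,g(T_i)+o_p(n^{-1/2}).
\tag{16}
$$

*The pilot.* The truth belongs to some $\mathcal M_{j_0}$, and we take $j_0=0$ in the first case of the theorem. By (15), the selected index is at most $j_0$ with probability tending to one. By the Arzelà–Ascoli theorem, the pairs $(\tau^*,p^*)$ arising from $\mathcal M_0\cup\dots\cup\mathcal M_{j_0}$ form a compact set, with the $C^1$ topology for $p^*$.

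On this set, $p^*=p$ implies $\tau^*=\tau$. In the second case of the theorem, this is assumed. In the first case, the equality extends to $\mathbb R$ by analyticity, and all verification probabilities tend to one as $t\to\infty$. Thus $\rho_k/\rho_k^*\to1$ for every $k$, so the linear log odds agree.

Compactness now gives $\tilde\tau\to\tau$ and $\|\tilde p-p\|_1\to0$ in probability. The pilot model satisfies (6) exactly, and $\|\tilde p-p\|_0=O_p(n^{-1/3})$. Applying (12) on $I'$ yields

$$
J^\top(\tilde\tau-\tau)=O_p(n^{-1/3})+o_p(|\tilde\tau-\tau|).
$$

The true model is nondegenerate, by assumption or by Theorem 2(b). Therefore $\tilde\tau-\tau=O_p(n^{-1/3})$.

*The correction.* We now have

$$
\|\hat\eta-\eta\|_0=O_p(n^{-1/3}),\qquad \|\hat\eta-\eta\|_1=O_p\big(n^{-1/5}\sqrt{\log n}\big).
$$

The product of these rates is $o(n^{-1/2})$. With probability tending to one, $\hat I\subset I$ and $I\setminus\hat I$ has length $O(n^{-1/4})$. Uniformly on $\hat I$, we have $\hat J-J=O_p(n^{-1/5}\sqrt{\log n})$, and (12) gives

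$$
\Delta(t;\hat\eta)=\dot\Delta(t;\eta)[\log(\hat p/p)]-J(t)^\top(\tilde\tau-\tau)+o_p(n^{-1/2}).
$$

Substitution in (8) cancels the pilot error:

$$
\hat\tau-\tau=\Gamma^{-1}\int_IJ(t)\,\dot\Delta(t;\eta)[\log(\hat p/p)]\,dt+o_p(n^{-1/2}).
$$

By (15), $\log(\hat p_k/p_k)=(\hat q_k-p_k\sum_j\hat q_j)/q_k+o_p(n^{-1/2})$ uniformly. For $w=\dot\mu^\top\Gamma^{-1}J$, the functions $\omega_k$ are bounded and piecewise continuous. Hence (16) gives

$$
\dot\mu^\top(\hat\tau-\tau)=\frac1n\sum_i\phi_{w,i}+o_p(n^{-1/2}).
$$

At fixed $\tau$, the numerator and denominator of (9) are proportional to U-statistics. Their kernels are bounded and have two bounded derivatives in $\tau$. A Taylor expansion and the Hájek projection (van der Vaart 1998, Theorem 12.3) give

$$
\hat\mu-\mu=\frac1n\sum_i\{\zeta(T_i)+\phi_{w,i}\}+o_p(n^{-1/2}).
$$

The two terms are uncorrelated because $\mathbb E(\phi_w\mid T)=0$. The central limit theorem completes the proof. $\square$

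### Proof of Theorem 5

A mean-zero square-integrable function is orthogonal to all scores for $f$ exactly when its conditional mean given $T$ is zero. Every such function $\phi$ has the form (10) for some $\omega_1,\omega_2,\omega_3\in L^2[0,1]$. Moreover, $\mathbb E\phi^2$ is bounded above and below by constant multiples of $\sum_k\int\omega_k^2$.

The covariance of $\phi$ with the score of a perturbation $d_k$ of $\log p_k$ is $\sum_k\int\omega_kd_k$. Perturbing $h$, $G$ and $\lambda$ gives

$$
d_k=\frac{u(z)+g(z+\lambda_k)+c_k}{\psi(z+\lambda_k)},\qquad z=h(t),
$$

with arbitrary smooth $u,g$ and arbitrary constants $c_k$. Put $m_k(z)=\omega_k(t)/\{h'(t)\psi(z+\lambda_k)\}$ on $[0,L]$, and $m_k=0$ elsewhere. Orthogonality to all these scores is equivalent to

$$
m_1+m_2+m_3=0,\qquad m_1(x+a)+m_2(x)+m_3(x-b)=0,\qquad \int m_k=0,
\tag{17}
$$

where identities between functions hold almost everywhere. Eliminating $m_2$ gives

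$$
m_1(x+a)-m_1(x)=m_3(x)-m_3(x-b).
\tag{18}
$$

Summing (18) over shifts by $b$ shows that the $b$-periodic function $\sum_{j\in\mathbb Z}m_1(x-jb)$ also has period $a$. As $a/b$ is irrational, all its nonconstant Fourier coefficients vanish. Its mean vanishes too, so it is zero. Consequently

$$
y(x)=\sum_{j\ge0}m_1(x-jb)
$$

vanishes outside $[0,L-b]$, and $m_1(x)=y(x)-y(x-b)$.

By (18), the function $m_3(x)-y(x+a)+y(x)$ is $b$-periodic. It has compact support, so it is zero. Evaluating it at $x<0$ shows that $y$ vanishes below $a$. We have obtained

$$
m_1=y-y(\cdot-b),\qquad m_2=y(\cdot-b)-y(\cdot+a),\qquad m_3=y(\cdot+a)-y,
$$

with $y\in L^2$ vanishing outside $[a,L-b]$. Conversely, every such $y$ gives a solution of (17). Comparison with (13) shows that $\phi=\phi_w$ for $w(t)=y\{h(t)\}\,h'(t)\,\psi_{13}$. This proves the first assertion.

The displayed formulas give

$$
\|m_k\|_{L^2}\le2\|y\|_{L^2},\qquad \|y\|_{L^2}\le(1+L/b)\|m_1\|_{L^2}.
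$$

Hence $\mathbb E\phi_w^2$ is comparable to $\int_Iw^2$, with constants of the stated kind.

If $L\le R$, the orthogonal complement is $\{0\}$, so $\mathcal I=0$. Otherwise, the efficient score is the projection of the score for $\tau$ on this complement, and

$$
v^\top\mathcal Iv=\sup_{w\ne0}\frac{\big(\int_Iw\,J^\top v\,dt\big)^2}{\mathbb E\phi_w^2}.
$$

By the Cauchy–Schwarz inequality and its equality case, this is comparable to $v^\top\Gamma v$. Since $J$ is bounded and $I$ has length at most $(L-R)/\min h'$, all eigenvalues of $\mathcal I$ are at most $C(L-R)$.

At a nondegenerate model, the efficient influence function of $\mu$ is $\zeta(T)$ plus $\dot\mu^\top\mathcal I^{-1}$ times the efficient score. Its variance is $\Lambda_0$. The convolution theorem (van der Vaart 1998, Theorem 25.20) states that the limit law of any regular estimator is the convolution of $\mathcal N(0,\Lambda_0)$ with another law, which gives the lower bound.

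Finally, for $w=\dot\mu^\top\Gamma^{-1}J$,

$$
\mathbb E\phi_w^2\le C\,\dot\mu^\top\Gamma^{-1}\dot\mu\le C'\,\dot\mu^\top\mathcal I^{-1}\dot\mu .
$$

Thus $\Lambda\le C\Lambda_0$ after enlarging $C$. $\square$

## References

Castelli MG, Mignosi F, Restivo A (1999) Fine and Wilf's theorem for three periods and a generalization of Sturmian words. *Theoret Comput Sci* 218:83–94

Chamberlain G (1986) Asymptotic efficiency in semi-parametric models with censoring. *J Econometrics* 32:189–218

Debreu G (1960) Topological methods in cardinal utility theory. In: *Mathematical Methods in the Social Sciences*. Stanford University Press

D'Haultfœuille X, Février P (2015) Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83:1199–1210

Fine NJ, Wilf HS (1965) Uniqueness theorems for periodic functions. *Proc Amer Math Soc* 16:109–114

Hu D, Yu T, Li P (2024) Receiver operating characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402

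Hunt BR, Sauer T, Yorke JA (1992) Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull Amer Math Soc* 27:217–238

Liu D, Zhou XH (2010) A model for adjusting for nonignorable verification bias in estimation of the ROC curve and its area with likelihood-based approach. *Biometrics* 66:1119–1128

Luce RD, Tukey JW (1964) Simultaneous conjoint measurement: a new type of fundamental measurement. *J Math Psych* 1:1–27

Miao W, Ding P, Geng Z (2016) Identifiability of normal and normal mixture models with nonignorable missing data. *J Amer Statist Assoc* 111:1673–1683

Shao J, Wang L (2016) Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103:175–187

Tang G, Little RJA, Raghunathan TE (2003) Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90:747–764

Tian Q, Zeng D, Zhao J (in press) Identification and efficient estimation in regression analysis with response missing not at random. *Statist Sinica*, doi:10.5705/ss.202024.0204

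Tijdeman R, Zamboni L (2003) Fine and Wilf words for any periods. *Indag Math* 14:135–147

To DK, Adimari G, Chiogna M (2019) Improving estimation of the volume under the ROC surface when data are missing not at random. arXiv:1906.08735

To Duc K, Chiogna M, Adimari G (2019) Estimation of the volume under the ROC surface in presence of nonignorable verification bias. *Stat Methods Appl* 28:695–722; arXiv:1610.08805

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press

Zhao J, Shao J (2015) Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *J Amer Statist Assoc* 110:1577–1590
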